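# A Short Proof of the Sample Complexity Bound for Transductive Linear Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the main theorem of Fiez, Jain, Jamieson and Ratliff on transductive linear bandits. The theorem says that their algorithm RAGE finds the best item with a number of measurements that is instance optimal up to logarithmic factors, plus a rounding cost of $O(d/\epsilon^2)$ per round. The deepest step of the original proof is an imported rounding theorem, obtained by regret minimization over density matrices. We replace it with a direct argument that uses one scalar derivative, the Sherman–Morrison formula and an average. The rest takes one union bound and one triangle inequality. We keep the algorithm and the constants in its sample sizes.

## 1 Introduction

A recommender system or a drug screen must often pick the best member of a set of items $\mathcal Z\subset\mathbb R^d$ while experimenting on a different set $\mathcal X\subset\mathbb R^d$. In the linear model, item $z$ is worth $z^\top\theta^*$ for an unknown $\theta^*$, and experiment $x$ returns a noisy value of $x^\top\theta^*$. Fiez et al. [6] named this the *transductive linear bandit problem*. Their algorithm RAGE repeatedly computes an optimal distribution over experiments, rounds it to a finite list, and discards the items that look poor.

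The difficulty in analyzing RAGE lies in the rounding. Classical apportionment needs on the order of $d^2/\epsilon$ measurements to guarantee that variances grow by at most a factor $1+\epsilon$. The main theorem of [6] promises $O(d/\epsilon^2)$, and relies for this on Allen-Zhu et al. [2]. The later analyses we know of import the same result, accept the quadratic cost, or change the algorithm. We prove the whole theorem, rounding included, from elementary linear algebra and Chernoff's bound.

### 1.1 Contributions

Our aim is a simpler proof of [6, Theorem 2], restated in Section 3. Appendices A and B contain the complete argument, which makes three simplifications.

1. **Rounding.** We show directly that a smoothed least eigenvalue can always be raised by almost one by adding one measurement. No regret bound, interlacing family or barrier invariant is needed. This is the main saving.
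2. **Elimination.** A single one-sided inequality both protects the best item and removes the poor ones. A union bound then replaces the nested events and the infinite product in [6].
3. **Comparison with the lower bound.** We bound each round separately by evaluating it at the oracle design. This replaces a chain of exchanges between minima, maxima and sums.

Section 4 credits the ingredients that come from earlier work.

### 1.2 Notation

Let $z_*$ be the best item, assumed unique, and let $\Delta(z)=(z_*-z)^\top\theta^*$. The smallest and largest gaps over $z\ne z_*$ are $\Delta_{\min}$ and $\Delta_{\max}$. A *design* is a probability distribution $\lambda$ on $\mathcal X$, and $A(\lambda)=\sum_x\lambda_xxx^\top$. We write $\sigma_{\min}(A)$ for the least eigenvalue of $A$ and $A^+$ for its pseudoinverse.

Optimal designs may be singular, so for $A\succeq0$ we set
$$\|y\|_{A^{-1}}^2=\sup_u\,\big(2y^\top u-u^\top Au\big).$$
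This is $y^\top A^+y$ on the range of $A$ and $+\infty$ elsewhere. It is nonincreasing and lower semicontinuous in $A$, so the minima over designs below are attained. For $\mathcal S\subseteq\mathcal Z$ and finite $\mathcal V\subset\mathbb R^d$, put
$$\mathcal Y(\mathcal S)=\{z-z':z,z'\in\mathcal S,\ z\ne z'\},\qquad \rho(\mathcal V)=\min_\lambda\max_{v\in\mathcal V}\|v\|^2_{A(\lambda)^{-1}}.$$

## 2 Transductive Linear Bandits Problem

The sets $\mathcal X$ and $\mathcal Z$ are finite and known, $\mathcal X$ spans $\mathbb R^d$, and $|\mathcal Z|\ge2$. Measuring $x\in\mathcal X$ returns $x^\top\theta^*+\eta$. The noise $\eta$ is independent of the past and satisfies $\mathbb Ee^{s\eta}\le e^{s^2/2}$ for all real $s$. An algorithm measures adaptively until a stopping time $\tau$ and then names an item.

**Definition 1.** Let $\delta\in(0,1)$. An algorithm is *$\delta$-PAC* if, for every parameter with a unique best item, it stops and names that item with probability at least $1-\delta$.

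### 2.1 Optimal allocations

The complexity of an instance is
$$\psi^*=\min_\lambda\max_{z\ne z_*}\frac{\|z_*-z\|^2_{A(\lambda)^{-1}}}{\Delta(z)^2}.$$
We call a minimizer $\lambda^*$ the *oracle design*.

**Theorem 1** ([6, Theorem 1]). *Under standard Gaussian noise, every $\delta$-PAC algorithm has $\mathbb E_{\theta^*}[\tau]\ge\psi^*\log\frac1{2.4\delta}$.*

This theorem gives the phrase "instance optimal" its meaning and is not used in proving the upper bound. Appendix C recalls its standard proof.

### 2.2 Review of Least Squares

Fix measurements $x_1,\dots,x_N$ with responses $r_1,\dots,r_N$, and let $A=\sum_jx_jx_j^\top$ and $\widehat\theta=A^+\sum_jr_jx_j$. For nonzero $y$ in the range of $A$,
$$y^\top(\widehat\theta-\theta^*)=\sum_j(y^\top A^+x_j)\,\eta_j.$$
The squared coefficients sum to $\|y\|^2_{A^{-1}}$. Chernoff's bound therefore gives, for $h>0$,
$$\mathbb P\big(y^\top(\widehat\theta-\theta^*)\ge h\big)\le\exp\Big(-\frac{h^2}{2\|y\|^2_{A^{-1}}}\Big).\tag{1}$$

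### 2.3 Rounding Procedures

**Definition 2.** Let $\epsilon>0$ and let $r(\epsilon)$ be a positive integer. A procedure ROUND is *$\epsilon$-efficient with threshold $r(\epsilon)$* if, given a design $\lambda$, a finite set $\mathcal Y$ and an integer $N\ge r(\epsilon)$, it returns $x_1,\dots,x_N\in\mathcal X$ with
$$\max_{y\in\mathcal Y}\|y\|^2_{(\sum_jx_jx_j^\top)^{-1}}\le\frac{1+\epsilon}N\max_{y\in\mathcal Y}\|y\|^2_{A(\lambda)^{-1}}.\tag{2}$$

The following lemma, proved in Appendix B, supplies such a procedure.

**Lemma 1.** *For every design $\lambda$ and integer $N\ge1$, a greedy rule selects $x_1,\dots,x_N$ from the support of $\lambda$, with repetitions allowed, such that*
$$\sum_{j=1}^Nx_jx_j^\top\succeq\big(N-3\sqrt{Nd}\,\big)A(\lambda).$$

## 3 Sequential Experimental Design for Transductive Linear Bandits

Write $h_t=2^{-(t+2)}$ and $L_t=\log(t^2|\mathcal Z|^2/\delta)$. Since $2h_t^{-2}=8(2^{t+1})^2$, the algorithm of [6] reads as follows.

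> **Algorithm 1: RAGE** [6]. Set $\widehat{\mathcal Z}_1=\mathcal Z$. For $t=1,2,\dots$, while $|\widehat{\mathcal Z}_t|>1$:
>
> 1. Let $\lambda_t$ be a design attaining $\rho(\mathcal Y(\widehat{\mathcal Z}_t))$.
> 2. Set $N_t=\max\big\{\lceil2h_t^{-2}(1+\epsilon)\rho(\mathcal Y(\widehat{\mathcal Z}_t))L_t\rceil,\ r(\epsilon)\big\}$.
> 3. Take the measurements that ROUND returns for $\lambda_t$, $\mathcal Y(\widehat{\mathcal Z}_t)$ and $N_t$. Let $\widehat\theta_t$ be their least squares estimate.
> 4. Form $\widehat{\mathcal Z}_{t+1}$ by deleting each $z\in\widehat{\mathcal Z}_t$ for which some $z'\in\widehat{\mathcal Z}_t$ has $(z'-z)^\top\widehat\theta_t\ge h_t$.
>
> Return the remaining item.

Let $\mathcal S_1=\mathcal Z$, let $\mathcal S_t=\{z\in\mathcal Z:\Delta(z)\le2^{-t}\}$ for $t\ge2$, and let $T=\max\{1,\lfloor\log_2(1/\Delta_{\min})\rfloor\}$.

**Theorem 2.** *Run Algorithm 1 with any $\epsilon$-efficient rounding procedure. With probability greater than $1-\delta$, it returns $z_*$ and its total number of measurements is at most*
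$$\sum_{t=1}^T\max\Big\{\big\lceil8(2^{t+1})^2(1+\epsilon)\,\rho(\mathcal Y(\mathcal S_t))\log(t^2|\mathcal Z|^2/\delta)\big\rceil,\ r(\epsilon)\Big\}.\tag{3}$$
*This sum is at most*
$$128(1+\epsilon)\,\psi^*\,\big(T-1+4\Delta_{\max}^2\big)\log(T^2|\mathcal Z|^2/\delta)+T\,r(\epsilon).\tag{4}$$
*Moreover, ROUND can be chosen with $r(\epsilon)=\lceil9d(1+1/\epsilon)^2\rceil$, which is $O(d/\epsilon^2)$ for $\epsilon\le1$.*

The proof is in Appendix A.

### 3.1 Interpreting the sample complexity

In [6], the set $\mathcal S_1$ is defined as $\{z:\Delta(z)\le1/2\}$, and the induction starts from $\mathcal Z\subseteq\mathcal S_1$. So that paper implicitly assumes $\Delta_{\max}\le1/2$. Under this normalization, (3) gives its first bound. For $\epsilon\le1$, (4) is at most
$$256\,\psi^*\log_2(1/\Delta_{\min})\,\log\frac{|\mathcal Z|^2\log_2^2(1/\Delta_{\min})}{\delta}+r(\epsilon)\log_2(1/\Delta_{\min}),$$
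which is its second bound with an explicit constant. The leading term matches Theorem 1 up to logarithmic factors.

Theorem 2 also covers unnormalized instances, where some dependence on $\Delta_{\max}$ is unavoidable. For example, take $\mathcal X=\{1\}$, $\theta^*=1$ and $\mathcal Z=\{0,-1/4,-M\}$ with $M$ large. Then $\psi^*=1$ and $\Delta_{\min}=1/4$, but $N_1\ge128M^2$.

## 4 Related Work

Phased elimination with designs on differences of arms goes back to Soare et al. [14], and apportionment rounding is treated by Pukelsheim [13]. The work closest to our proof is as follows.

- **Fiez et al. [6]** gave the algorithm, the theorem and the invariant $z_*\in\widehat{\mathcal Z}_t\subseteq\mathcal S_t$, which we keep. They control all pairwise differences in both directions and bound the success probability by $\prod_t(1-\delta/t^2)$. That product is in fact smaller than $1-\delta$. We control only one tail of the comparisons with $z_*$, as they do for static designs, and this gives the stated confidence with room to spare.

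- **Katz-Samuels et al. [7]** refine the union bound through Gaussian widths and also import the rounding theorem. **Camilleri et al. [5]** present the elimination induction compactly and avoid rounding by robust mean estimation. Their algorithm is different, and its guarantee depends on a bound on the mean rewards.

- **Allen-Zhu et al. [1, 2]** proved that $O(d/\epsilon^2)$ measurements suffice for rounding. They use a regret theorem for mirror descent with the $\ell_{1/2}$ regularizer of Allen-Zhu, Liao and Orecchia [3]. Our change of coordinates, selection ratio and averaging step are essentially theirs, and our potential is the scalar dual form of their regularized objective. What we remove is the regret theorem and its Bregman divergence estimates. Inequality (7) below does their job.

- **Batson, Spielman and Srivastava [4]** introduced the combination of $\operatorname{tr}(A-\ell I)^{-1}$ with Sherman–Morrison and averaging. Kozyrev and Osinsky [9] use a single such barrier for unweighted selection. A barrier proof advances $\ell$, checks that it stays below the spectrum, and compares the resolvents at its old and new positions. Maximizing over $\ell$ makes those steps unnecessary.

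- **Lau, Wang and Zhou [11]**, following Pesenti and Vladu [12], analyze the largest-eigenvalue version of the same potential without mirror descent, in the setting of matrix discrepancy. This is the closest precedent for our argument. They use convexity and a Taylor expansion for small perturbations, whereas our positive rank-one steps need neither an expansion nor a size condition. In [10], the same authors use interlacing polynomials to obtain the conclusion of Lemma 1 with the sharper factor $(\sqrt N-\sqrt{d-1})^2$ for $N\ge d$. We therefore claim only the short proof of Lemma 1, not its statement.

## 5 Conclusion

We have proved the full guarantee for RAGE without an external rounding theorem. Lemma 1 is a matrix inequality that does not refer to the items. It can therefore replace [2] in other design-based bandit algorithms that allow repeated measurements.

## A Proof of Theorem 2

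*Proof.* Let $\mathcal E$ be the event that
$$(z_*-z)^\top\widehat\theta_t>\Delta(z)-h_t\tag{5}$$
whenever a round $t$ is run with $z_*,z\in\widehat{\mathcal Z}_t$ and $z\ne z_*$.

Fix $t$ and $z$. Condition on the earlier rounds and on the measurement vectors chosen for round $t$, and let $A_t$ be the sum of their outer products. If $z_*,z\in\widehat{\mathcal Z}_t$, then (2) and the choice of $N_t$ give $\|z-z_*\|^2_{A_t^{-1}}\le h_t^2/(2L_t)$. By (1) with $y=z-z_*$, inequality (5) fails with probability at most $e^{-L_t}$. Hence
$$\mathbb P(\mathcal E^c)\le(|\mathcal Z|-1)\sum_{t\ge1}\frac{\delta}{t^2|\mathcal Z|^2}\le\frac{\pi^2}{24}\,\delta<\delta.$$

**The bound (3).** On $\mathcal E$ we show by induction that $z_*\in\widehat{\mathcal Z}_t\subseteq\mathcal S_t$. This is clear for $t=1$. In round $t$, (5) gives $(z-z_*)^\top\widehat\theta_t<h_t$ for every other active $z$, so $z_*$ survives. Any other survivor $z$ satisfies
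$$h_t>(z_*-z)^\top\widehat\theta_t>\Delta(z)-h_t,$$
so $\Delta(z)<2h_t=2^{-(t+1)}$. This completes the induction.

Since $\mathcal S_{T+1}=\{z_*\}$, the algorithm returns $z_*$ within $T$ rounds. Since $\rho(\mathcal Y(\widehat{\mathcal Z}_t))\le\rho(\mathcal Y(\mathcal S_t))$, each $N_t$ is at most the $t$-th term of (3).

**The bound (4).** At the oracle design, the triangle inequality through $z_*$ gives
$$\|z-z'\|_{A(\lambda^*)^{-1}}\le\sqrt{\psi^*}\,\big(\Delta(z)+\Delta(z')\big).$$
Thus $\rho(\mathcal Y(\mathcal S_t))\le4\psi^*\max_{z\in\mathcal S_t}\Delta(z)^2$. It follows that $8(2^{t+1})^2\rho(\mathcal Y(\mathcal S_t))$ is at most $128\psi^*$ for $t\ge2$, and at most $128\psi^*\cdot4\Delta_{\max}^2$ for $t=1$. Now sum over $t$, using $L_t\le L_T$ and $\max\{\lceil a\rceil,r\}\le a+r$ for $a\ge0$ and $r\ge1$.

**The threshold.** If $N\ge9d(1+1/\epsilon)^2$, then $N-3\sqrt{Nd}\ge N/(1+\epsilon)$, so Lemma 1 gives (2). ∎

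## B Efficient Rounding Procedures

*Proof of Lemma 1.* We may assume $A(\lambda)\ne0$. Restrict to the span of the support of $\lambda$, which can only lower $d$, and change coordinates so that $A(\lambda)=I$. Then $\mathbb E_{x\sim\lambda}[x^\top Mx]=\operatorname{tr}M$ for every matrix $M$. For $A\succeq0$ define
$$F(A)=\max_{\ell<\sigma_{\min}(A)}\Big\{\ell-N\operatorname{tr}\big[(A-\ell I)^{-1}\big]\Big\}.$$
The maximum exists because the expression tends to $-\infty$ at both ends of the interval. Clearly $F(A)\le\sigma_{\min}(A)$ and $F(0)=-2\sqrt{Nd}$.

Fix $A$, let $\ell$ be the maximizer, and put $B=A-\ell I\succ0$. The derivative in $\ell$ vanishes there, and Cauchy–Schwarz then gives
$$N\operatorname{tr}B^{-2}=1,\qquad\operatorname{tr}B^{-1}\le\sqrt{d\operatorname{tr}B^{-2}}=\sqrt{d/N}.\tag{6}$$
The same $\ell$ is admissible for $A+xx^\top$. So, by the Sherman–Morrison formula,
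$$F(A+xx^\top)-F(A)\ \ge\ N\operatorname{tr}\big[B^{-1}-(B+xx^\top)^{-1}\big]=\frac{N\,x^\top B^{-2}x}{1+x^\top B^{-1}x}.\tag{7}$$
For $x\sim\lambda$, (6) shows that the numerator has mean $1$ and the denominator has mean at most $1+\sqrt{d/N}$. Some $x$ in the support therefore has ratio at least $1/(1+\sqrt{d/N})\ge1-\sqrt{d/N}$.

Start from $A=0$ and, $N$ times in succession, add $xx^\top$ for an $x$ in the support that maximizes the ratio in (7). The final matrix satisfies
$$\sigma_{\min}(A)\ge F(A)\ge-2\sqrt{Nd}+N\big(1-\sqrt{d/N}\big)=N-3\sqrt{Nd}.\qquad∎$$

**Remark.** Each step needs one eigendecomposition, one pass over $\mathcal X$, and the root of the monotone scalar equation in (6). That root lies within $\sqrt{Nd}$ of $\sigma_{\min}(A)$ and need not be found exactly. By (6), every eigenvalue of $B$ is at least $\sqrt N$. Underestimating $\ell$ by at most $1$ therefore lowers both the maximized expression and the mean numerator by at most $2/\sqrt N$, and it does not raise the denominator. So $O(\log(2Nd))$ bisections per step suffice if the constant $3$ in Lemma 1 is replaced by $7$.

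## C Proof of Theorem 1

*Proof.* We follow [6]. Let $K=\log\frac1{2.4\delta}$. We may assume $K>0$ and $\mathbb E_{\theta^*}[\tau]<\infty$. Let $n_x$ be the expected number of measurements of $x$ under $\theta^*$, and put $M=\sum_xn_xxx^\top$. Then $M=\mathbb E_{\theta^*}[\tau]\,A(\lambda)$ for some design $\lambda$.

We use the transportation inequality [8, Lemma 1] in its Gaussian form: if an event determined at time $\tau$ has probability at least $1-\delta$ under $\theta^*$ and at most $\delta$ under $\theta^*-u$, then $\frac12u^\top Mu\ge K$.

Fix $z\ne z_*$ and let $y=z_*-z$. The event that the algorithm stops and names $z_*$ qualifies whenever $y^\top u>\Delta(z)$ and $\theta^*-u$ has a unique best item. Such $u$ are dense in that half-space. By continuity and scaling,
$$u^\top Mu\ge\frac{2K\,(y^\top u)^2}{\Delta(z)^2}\qquad\text{for all }u.$$
The definition of the norm now gives $\|y\|^2_{M^{-1}}\le\Delta(z)^2/(2K)$, that is,
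$$\mathbb E_{\theta^*}[\tau]\ge2K\,\frac{\|z_*-z\|^2_{A(\lambda)^{-1}}}{\Delta(z)^2}.$$
Maximizing over $z$ gives $\mathbb E_{\theta^*}[\tau]\ge2K\psi^*\ge K\psi^*$. ∎
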